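\documentclass[ECP]{ejpecp}

\SHORTTITLE{Long-term investment without a probabilistic model}

\TITLE{Optimal long-term investment in illiquid markets without a probabilistic model}

\AUTHORS{}

\AMSSUBJ{91G10, 91G80, 60G22}

\ABSTRACT{We study a discrete-time market in which trading $x$ shares costs $\lambda|x|^{\alpha}$, $\alpha>1$, and the price is an individual sequence. Put $q=\alpha/(\alpha-1)$. We assume that price increments of large lag $n$ are of order $n^H$, with $H\in(0,1)\setminus\{1/2\}$, uniformly over long time windows, in the empirical $\ell^2$ and $\ell^p$ norms for some $p>\max\{2,q\}$. The growth exponent $1+Hq$, known for expected profits in Gaussian models, cannot be exceeded on any such path, and rules that do not know $H$ come arbitrarily close to it on all of them. If price moves are bounded and bankruptcy must be avoided on every path obeying the bound, the optimal exponent is $1+Hq^2/(q+1-H)$ instead. A single rule then earns, on each path of our class that obeys the bound, an asymptotically positive fraction of the profit of the best solvent strategy chosen in hindsight. For a class of Gaussian prices with negative or long memory, subjected to a price limit, this rule attains the optimal order of the certainty equivalent for every constant relative risk aversion.}

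\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

The idea that asset prices may scale with a Hurst exponent $H\neq 1/2$ goes back to \cite{mandelbrot}. The standard model of this kind, fractional Brownian motion (FBM), admits arbitrage when trading is free, see \cite{rogers}, but not under transaction costs or superlinear price impact, see \cite{guasoni2006no,gr}. With price impact, memory has a finite value to an investor, and one would like to know how this value grows with the horizon $T$.

Suppose that trading $x$ shares in one period costs $\lambda|x|^{\alpha}$ and put $q=\alpha/(\alpha-1)$. It was shown in \cite{gnr} that the maximal expected profit is of order $T^{1+Hq}$ for FBM with $H\neq1/2$, with extensions to certain long-memory and self-similar processes. Nagy and R\'asonyi \cite{nr} asked how much of the structure of FBM this conclusion needs, and obtained the same order for stationary Gaussian increments with negative memory. In these works the strategy is chosen according to the type of memory, performance is an expectation, and losses are unbounded. Risk-averse investors were studied in the high-frequency limit in \cite{gmr,dolinsky}, for a known Gaussian law.

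We show that the exponent $1+Hq$ needs no probabilistic structure at all. Our only hypothesis, Assumption \ref{ass}, concerns one price path: its empirical increments of large lag $n$ are of order $n^H$, in $\ell^2$ and in a higher norm, on all long time windows. If $H\neq1/2$ then $1+Hq$ is the supremum of the growth exponents attainable on that path. It is approached by rules that know neither $H$, nor the sign of the memory, nor the horizon (Theorem \ref{theo1}).

Such a statement is silent about what happens if the path fails to scale. In our main result, Theorem \ref{theo2}, one-period price moves are bounded and the investor must end with nonnegative wealth on \emph{every} path obeying the bound. We find that the optimal exponent drops to
\begin{equation}\label{g}
g:=1+\frac{Hq^2}{q+1-H}<1+Hq .
\end{equation}
We construct one solvent rule whose profit is of exact order $T^g$ on every path that obeys the bound and satisfies Assumption \ref{ass} with some $H\neq1/2$. No solvent strategy does better by more than a constant factor, even if it is designed with full knowledge of the path that will occur.

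The pathwise estimates also solve a utility maximization problem, up to constants. When a Gaussian price from \cite{nr}, or an FBM with $H\neq1/2$, is subjected to a price limit, the optimal certainty equivalent is of order $T^g$ for every constant relative risk aversion. The same rule attains this order for all these investors (Theorem \ref{theo3}). We do not determine sharp constants. Also, Theorem \ref{theo1} loses an arbitrarily small power of $T$, so it does not imply the estimates in expectation of \cite{gnr,nr}.

The closest probability-free results that we know of are \cite{tkt,vovk}. They show, in frictionless continuous-time markets, that a solvent investor can become arbitrarily rich on nonconstant continuous paths whose variation exponent is not $2$. Under price impact profits are finite and the question is their rate.

Several devices below are borrowed. Trend-following profits were expressed as a difference of long-term and short-term realized variances in \cite{dao}; compare the variance ratios of \cite{lm}. Overlapping positions with a fixed holding period appear in \cite{jt}. Averaging over strategies is the principle of universal portfolios \cite{cover}, and discarding refuted hypotheses in turn is the enumeration method of \cite{gold}. Bounding profits by the convex conjugate of the cost comes from \cite{gr,gnr}. The new ingredients are a margin inequality that leads to the exponent \eqref{g}, and a choice of holding period from the data that matches this inequality up to a constant.

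\section{Market model}\label{secMod}

Let $\mathbb{N}=\{0,1,\ldots\}$. An \emph{interval} is a finite set $I$ of consecutive integers, and $|I|$ is its cardinality. A \emph{path} is a real sequence $S=(S_t)_{t\in\mathbb{N}}$ with $S_0=0$. It represents the price of the risky asset, measured from its initial level. Cash bears no interest.

We use the trading mechanism of \cite{nr}. Fix $\alpha>1$ and $\lambda>0$, and let $q:=\alpha/(\alpha-1)$. A \emph{strategy} is a sequence of Borel functions $\phi_t=\phi_t(S_0,\ldots,S_t)$, where $\phi_t$ is the number of shares bought at time $t$. The position before that trade is $\Phi_t:=\sum_{u<t}\phi_u$. The gain up to time $t$, with the position valued at the current price, is
\[
V_t(\phi):=\sum_{u=0}^t\big(\phi_u(S_t-S_u)-\lambda|\phi_u|^{\alpha}\big),
\]
so that
\begin{equation}\label{dV}
V_t(\phi)-V_{t-1}(\phi)=\Phi_t(S_t-S_{t-1})-\lambda|\phi_t|^{\alpha}.
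\end{equation}
Let $\mathcal{G}(T)$ be the set of strategies $(\phi_t)_{t=0}^T$ with $\Phi_{T+1}=0$. For these the final gain is held in cash and equals
\[
X_T(\phi):=V_T(\phi)=-\sum_{u=0}^T\phi_uS_u-\lambda\sum_{u=0}^T|\phi_u|^{\alpha}.
\]
We write $X_T(\phi,S)$ when the path has to be displayed.

Let $\Omega_1$ be the set of paths with $|S_{t+1}-S_t|\leq1$ for all $t$. Any other price limit reduces to this one by a change of monetary unit. For an initial capital $w>0$, the \emph{solvent} strategies are
\[
\mathcal{A}_w(T):=\{\phi\in\mathcal{G}(T):\ w+X_T(\phi,S)\geq0\text{ for all }S\in\Omega_1\}.
\]
They need only be defined on $\Omega_1$. Our benchmark is
\[
u_w(T,S):=\sup_{\phi\in\mathcal{A}_w(T)}X_T(\phi,S),\qquad S\in\Omega_1 .
\]
The supremum is taken separately for each path, so this is the profit of the best solvent strategy in hindsight.

A \emph{rule} is a strategy $(\phi_t)_{t\in\mathbb{N}}$ with $\Phi_{2^k}=0$ for all $k\in\mathbb{N}$. An investor with horizon $T$ follows it up to time $2^k-1$, where $2^k\leq T+1<2^{k+1}$, and then stops. This gives an element of $\mathcal{G}(T)$, whose profit we again denote by $X_T(\phi)$. The rule is \emph{solvent} if that element lies in $\mathcal{A}_w(T)$ for every $T$.

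\section{Asymptotically optimal investment}\label{aso}

We begin with the hypothesis on the path. For $s\geq1$, an integer $n\geq1$ and an interval $I\subset\mathbb{N}$, put
\[
m_s(n,I):=\Big(\frac1{|I|}\sum_{t\in I}|S_{t+n}-S_t|^s\Big)^{1/s}.
\]
This quantity is nondecreasing in $s$.

\begin{assumption}\label{ass}
There are $H\in(0,1)$, $K\geq1$ and $p>\max\{2,q\}$ with the following property. For every $\delta\in(0,1/2)$ and all sufficiently large $\tau\in\{1,2,4,8,\ldots\}$,
\begin{equation}\label{reg}
K^{-1}n^H\leq m_2(n,I)\leq m_p(n,I)\leq Kn^H
\end{equation}
holds for all integers $\tau^{1/2}\leq n\leq\tau^{1-\delta}$ and all intervals $I\subset[0,2\tau]$ with $|I|\geq\delta\tau$.
\end{assumption}

Given $H$, $K$ and $p$, we call a path \emph{$\delta$-regular at $\tau$} if \eqref{reg} holds for all these $n$ and $I$.

\begin{remark}
{\rm Condition \eqref{reg} describes how Hurst exponents are read off from data. It involves no stationarity, the ratio $m_2(n,I)/n^H$ need not converge, and the regular behaviour may start arbitrarily late. By the triangle inequality, the assumption survives the addition of any sequence of size $o(t^{H/2})$ to the path. Theorem \ref{theo3} shows that it holds almost surely in the model of \cite{nr} and for FBM.}
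\end{remark}

Our first theorem places no constraint on losses.

\begin{theorem}\label{theo1}
For each $\beta\in(1/2,1)$ there is a rule $\phi^{\beta}$, depending only on $\alpha$, $\lambda$ and $\beta$, such that on every path satisfying Assumption \ref{ass} with some $H\neq1/2$,
\begin{equation}\label{M1}
\liminf_{T\to\infty}\frac{X_T(\phi^{\beta},S)}{T^{1+\beta Hq}}>0 .
\end{equation}
On every such path, and for every $\varepsilon>0$,
\begin{equation}\label{M2}
\limsup_{T\to\infty}\frac{\sup_{\phi\in\mathcal{G}(T)}X_T(\phi,S)}{T^{1+Hq+\varepsilon}}<\infty .
\end{equation}
\end{theorem}

We now state the main result. Recall the exponent $g$ from \eqref{g}.

\begin{theorem}\label{theo2}
For each $w>0$ there is a solvent rule $\phi^*$, depending only on $\alpha$, $\lambda$ and $w$, such that for every $S\in\Omega_1$ satisfying Assumption \ref{ass} with some $H\neq1/2$,
\begin{equation}\label{M3}
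c\leq\liminf_{T\to\infty}\frac{X_T(\phi^*,S)}{T^{g}}\leq\limsup_{T\to\infty}\frac{u_w(T,S)}{T^{g}}\leq C .
\end{equation}
The constants $0<c\leq C<\infty$ depend only on $\alpha$, $\lambda$, $H$, $K$ and $p$.
\end{theorem}

\begin{remark}
{\rm The exponent can be understood as follows. An investor with holding period $n$ faces price moves of size $n^H$. She trades at speed $n^{H(q-1)}$, holds about $n^{1+H(q-1)}$ shares and earns about $Tn^{Hq}$. Without constraints she takes $n$ close to $T$. However, unwinding $\Phi$ shares while the price runs against her at the limit costs about $|\Phi|^{1+1/q}$. Her earnings cover this cost only if $n$ is at most of order $T^b$, where
\begin{equation}\label{b}
b:=\frac{q}{q+1-H}\in\Big(\frac12,1\Big),\qquad g=1+bHq=(q+1)\big(1-b(1-H)\big).
\end{equation}
For linear impact ($\alpha=2$) this gives $g=3(1+H)/(3-H)$ in place of $1+2H$. Theorem \ref{theo1} also applies to paths in $\Omega_1$, so the price limit alone does not lower the exponent.}
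\end{remark}

Finally we turn to random prices.

\begin{assumption}\label{gauss}
The sequence $Z_t$, $t\geq1$, is zero-mean, stationary and Gaussian, with covariance function $r$. Put $Y_0:=0$ and $Y_t:=Z_1+\cdots+Z_t$. There are $H\in(0,1)$ and $K_0\geq1$ such that, for all large $t$,
\[
K_0^{-1}t^{2H}\leq\mathrm{var}(Y_t)\leq K_0t^{2H},\qquad |r(t)|\leq K_0t^{2H-2}.
\]
\end{assumption}

This covers FBM sampled at integer times. It also covers the processes with negative memory of \cite{nr}, whose variance bounds are Lemmas 4.1 and 4.2 there. Let $\kappa(x):=\max\{-1,\min\{1,x\}\}$. The \emph{limited price} follows $Y$ as closely as the price limit permits:
\begin{equation}\label{lim}
S_0:=0,\qquad S_{t+1}:=S_t+\kappa(Y_{t+1}-S_t).
\end{equation}
A similar carry-over of the excess beyond a price limit is considered in \cite{das}.

For a random wealth $W\geq0$ and relative risk aversion $\gamma\geq0$, the certainty equivalent is $\mathrm{CE}_{\gamma}(W):=(E[W^{1-\gamma}])^{1/(1-\gamma)}$, with $\mathrm{CE}_1(W):=\exp E[\ln W]$. Let $\mathcal{F}_t:=\sigma(Z_1,\ldots,Z_t)$. For the price \eqref{lim}, define
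\[
v_{\gamma}(T):=\sup_{\phi}\mathrm{CE}_{\gamma}\big(w+X_T(\phi)\big),
\]
where $\phi$ ranges over the $(\mathcal{F}_t)$-adapted processes with $\Phi_{T+1}=0$ and $w+X_T(\phi)\geq0$ almost surely. These investors know the model and observe $Y$.

\begin{theorem}\label{theo3}
Let Assumption \ref{gauss} hold, let $S$ be given by \eqref{lim}, and let $w>0$.
\begin{enumerate}
\item Almost surely, both $Y$ and $S$ satisfy Assumption \ref{ass} with exponent $H$.
\item If $H\neq1/2$ then for every $\gamma\geq0$ there are $0<c\leq C<\infty$ such that
\[
cT^g\leq\mathrm{CE}_{\gamma}\big(w+X_T(\phi^*)\big)\leq v_{\gamma}(T)\leq CT^g,\qquad T\geq1 .
\]
\item If the $Z_t$ are independent, so that $H=1/2$, then every solvent rule $\phi$ satisfies $\liminf_{T\to\infty}X_T(\phi)/T<\infty$ almost surely. Hence $H=1/2$ cannot be allowed in Theorem \ref{theo2}.
\end{enumerate}
\end{theorem}

\section{Proofs}

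The letters $c$ and $C$ denote positive constants that may change from line to line. We shall repeatedly use Young's inequality in the form
\begin{equation}\label{young}
xy-\lambda|x|^{\alpha}\leq C_0|y|^q,\qquad x,y\in\mathbb{R},
\end{equation}
where $C_0$ depends only on $\alpha$ and $\lambda$.

\subsection{General bounds for positions and profits}

The three lemmas of this subsection do not use Assumption \ref{ass}. The first says that solvency forces a superlinear margin.

\begin{lemma}\label{margin}
Let $M:=\frac{q}{q+1}q^{1/q}(\alpha\lambda)^{1/\alpha}$. If $\phi\in\mathcal{A}_w(T)$ then, on every path in $\Omega_1$,
\begin{equation}\label{mar}
w+V_t(\phi)\geq M|\Phi_{t+1}|^{1+1/q},\qquad 0\leq t\leq T .
\end{equation}
\end{lemma}

\begin{proof}
Convexity of $x\mapsto|x|^{1+1/q}$ and Young's inequality give
\begin{equation}\label{one}
M|x|^{1+1/q}-M|x+y|^{1+1/q}\leq q^{1/q}(\alpha\lambda)^{1/\alpha}|x|^{1/q}|y|\leq|x|+\lambda|y|^{\alpha}.
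\end{equation}
We argue by backward induction. For $t=T$, inequality \eqref{mar} is the definition of solvency. Suppose that it holds at some $t\geq1$ on all of $\Omega_1$. Both $V_{t-1}$ and $\Phi_t$ depend only on $S_0,\ldots,S_{t-1}$. To prove \eqref{mar} at $t-1$ we may therefore change the path from time $t$ on, and assume that $\Phi_t(S_t-S_{t-1})=-|\Phi_t|$. Then \eqref{dV} and \eqref{one} yield
\[
w+V_{t-1}\geq|\Phi_t|+\lambda|\phi_t|^{\alpha}+M|\Phi_t+\phi_t|^{1+1/q}\geq M|\Phi_t|^{1+1/q},
\]
which completes the induction.
\end{proof}

\begin{lemma}\label{peak}
Let $(d_t)_{t\in I}$ be real numbers indexed by an interval, with $|d_{t+1}-d_t|\leq2$ and $|d_t|\leq4|I|$. Then, for $s\geq1$,
\[
\max_{t\in I}|d_t|^{s+1}\leq2^{s+2}\sum_{t\in I}|d_t|^s .
\]
\end{lemma}

\begin{proof}
Let $x:=\max_{t\in I}|d_t|$. Since $|I|\geq x/4$, at least $x/4$ points of $I$ lie within distance $x/4$ of a maximizer. At these points $|d_t|\geq x/2$, so the sum is at least $(x/4)(x/2)^s$.
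\end{proof}

\begin{lemma}\label{upper}
Let $S\in\Omega_1$, let $1\leq n\leq T$ be integers, and put
\[
Q_1:=\frac1n\sum_{j=n}^{2n-1}\sum_{t=0}^T|S_{t+j}-S_t|^q,\qquad
Q_2:=\frac1n\sum_{t=n}^{n+T-1}|S_{t+n}-S_t| .
\]
If the real numbers $\phi_0,\ldots,\phi_T$ satisfy \eqref{mar} on the path $S$, then
\[
w+V_T(\phi)\leq C\big(w+Q_1+Q_2^{q+1}\big),
\]
where $C$ depends only on $\alpha$ and $\lambda$.
\end{lemma}

\begin{proof}
Set $A_t:=\frac1n\sum_{j=n}^{2n-1}S_{t+j}$ and $d_t:=S_t-A_t$. Then $A_{t+1}-A_t=(S_{t+2n}-S_{t+n})/n$. This identity and Jensen's inequality give, respectively,
\[
\sum_{t=1}^{T}|A_t-A_{t-1}|=Q_2,\qquad\sum_{t=0}^T|d_t|^q\leq Q_1 .
\]
Moreover $|d_{t+1}-d_t|\leq2$ and $|d_t|\leq2n$. Lemma \ref{peak} thus shows that $|d_t|\leq CQ_1^{1/(q+1)}$ for $t\leq T$.

Let $W:=\max_{t\leq T}(w+V_t)$. By \eqref{mar}, all positions are bounded by $(W/M)^{q/(q+1)}$. Summation by parts gives
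\[
V_t=\Phi_{t+1}d_t+\sum_{u=1}^t\Phi_u(A_u-A_{u-1})+\sum_{u=0}^t\big(-\phi_ud_u-\lambda|\phi_u|^{\alpha}\big).
\]
We bound the last sum by \eqref{young}, maximize over $t$, and use Young's inequality once more:
\[
W\leq w+C_0Q_1+(W/M)^{q/(q+1)}\big(CQ_1^{1/(q+1)}+Q_2\big)\leq w+\frac W2+C\big(Q_1+Q_2^{q+1}\big).
\]
The claim follows.
\end{proof}

\subsection{Key estimates}

Fix $\tau=2^k$ and call $[\tau,2\tau-1]$ the $k$th \emph{epoch}. Let $\Theta$ be the countable set of quadruples $\theta=(\iota,N,R,a)$ in which $\iota\in\{-1,1\}$ and $N$, $R$, $1/a$ are integers not less than $2$. Let a holding period $n\geq1$ and a number $\sigma>0$ be given as Borel functions of $S_0,\ldots,S_{\tau}$.

We define a round trip $\psi$ within the epoch, called the \emph{bet}. If $Nn>\tau/4$ the bet is \emph{void}, meaning that no trade is made. Otherwise, for $t\in I_{\tau}:=[\tau,3\tau/2-1]$, put
\[
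\xi_t:=\sum_{i=1}^{N-1}(S_t-S_{t-in}),\qquad y_t:=\iota a\sigma^{q-1}\kappa\Big(\frac{\xi_t}{R\sigma}\Big).
\]
Put $y_t:=0$ for all other integers $t$, and let $\psi_t:=y_t-y_{t-n}$. Thus $y_t$ shares are bought at time $t$ and sold $n$ periods later. The bet is contrarian for $\iota=-1$ and follows the trend for $\iota=1$. Its last trade occurs before time $7\tau/4$, and its position is bounded in absolute value by
\[
\Pi:=an\sigma^{q-1}.
\]

We have $\sum_{t\leq u}|\psi_t|^{\alpha}\leq2^{\alpha}\sum_{t\leq u}|y_t|^{\alpha}$ and $|y_t|^{\alpha}\leq a^{\alpha}\sigma^q$. Hence, with
\[
D_t:=S_{t+n}-S_t,\qquad G_t:=y_tD_t-\lambda(2a)^{\alpha}\sigma^q,
\]
the profit of the bet is at least $\sum_{t\in I_{\tau}}G_t$. At any time $u$ at most $n$ of the purchases are still open, so
\begin{equation}\label{running}
V_u(\psi)\geq\sum_{t\in I_{\tau},\,t\leq u}G_t-\Pi\max_{1\leq j\leq n}|S_{u+j}-S_u| .
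\end{equation}

\begin{lemma}\label{key}
Let $H\neq1/2$, $K$ and $p$ be as in Assumption \ref{ass}, and let $K'\geq1$. There are $\iota$, $N$, $R$ and $a_0>0$ such that for every $\delta\in(0,1/2)$ there is $\tau_0$ with the following property. Suppose that $a\leq a_0$, that $\tau\geq\tau_0$, that $S$ is $\delta$-regular at $\tau$, and that
\begin{equation}\label{range}
\tau^{1/2}\leq n\leq\tau^{1-\delta}/N,\qquad 1/K'\leq\sigma/n^H\leq K'.
\end{equation}
Then the bet is not void, and every interval $I\subset I_{\tau}$ satisfies
\[
\sum_{t\in I}G_t\geq
\begin{cases}
(a/R)|I|\sigma^q, & \text{if }|I|\geq\delta\tau,\\
-3KK'a\delta\tau\sigma^q, & \text{if }|I|<\delta\tau.
\end{cases}
\]
In particular, the profit of the bet is at least $a\tau\sigma^q/(2R)$.
\end{lemma}

\begin{proof}
Let $\iota:=\mathrm{sgn}(H-1/2)$. Since $2H\neq1$, we can choose $N$ with
\begin{equation}\label{N}
K^{-2}N^{\max\{1,2H\}}-K^2N^{\min\{1,2H\}}\geq6K'^2+1 .
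\end{equation}
Next choose $R$ with $R^{p-2}\geq(KK'N^2)^p$, and then $a_0$ such that $\lambda(2a)^{\alpha}\leq a/R$ for all $a\leq a_0$. For large $\tau$ we have $\tau^{1-\delta}\leq\tau/4$, so the bet is not void.

Let $|I|\geq\delta\tau$ and write $f_i(t):=(S_t-S_{t-in})^2$. Expanding a square gives
\[
2(S_t-S_{t-in})D_t=f_{i+1}(t+n)-f_i(t)-f_1(t+n).
\]
Summing over $i=1,\ldots,N-1$, we obtain
\begin{equation}\label{ident}
2\xi_tD_t=\big(f_N(t+n)-Nf_1(t+n)\big)+\sum_{i=1}^{N-1}\big(f_i(t+n)-f_i(t)\big).
\end{equation}
The average of the first bracket over $t\in I$ is
\[
m_2\big(Nn,I-(N-1)n\big)^2-Nm_2(n,I)^2 .
\]
By \eqref{reg} and \eqref{N}, this number multiplied by $\iota$ is at least $(6K'^2+1)n^{2H}$.

In the sum of $f_i(t+n)-f_i(t)$ over $t\in I$, all but at most $2n$ terms cancel. H\"older's inequality bounds the absolute value of what remains by
\[
(2n)^{1-2/p}(2\tau+1)^{2/p}\,m_p(in,[0,2\tau])^2\leq3K^2N^2\,\tau^{1-\delta(1-2/p)}\,n^{2H}.
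\]
For large $\tau$ this is at most $|I|n^{2H}/N$. Therefore \eqref{ident} yields
\begin{equation}\label{corr}
\iota\sum_{t\in I}\xi_tD_t\geq3K'^2|I|n^{2H}\geq3|I|\sigma^2 .
\end{equation}

Next we account for the truncation. We have
\[
\big|R\sigma\kappa(\xi_t/(R\sigma))-\xi_t\big|\leq(R\sigma)^{2-p}|\xi_t|^{p-1}.
\]
By \eqref{reg}, \eqref{range} and Minkowski's inequality, the averages of $|\xi_t|^p$ and of $|D_t|^p$ over $I$ are at most $(KK'N^2\sigma)^p$. H\"older's inequality and the choice of $R$ then give
\[
(R\sigma)^{2-p}\sum_{t\in I}|\xi_t|^{p-1}|D_t|\leq|I|\sigma^2 .
\]
Together with \eqref{corr}, this shows that $\sum_{t\in I}y_tD_t\geq2(a/R)|I|\sigma^q$. The cost terms add up to at most $(a/R)|I|\sigma^q$, which proves the first bound.

If $|I|<\delta\tau$, enlarge $I$ to an interval in $[0,2\tau]$ with $\lceil\delta\tau\rceil$ points. For large $\tau$ we have $\lceil\delta\tau\rceil\leq2\delta\tau$, so \eqref{reg} gives
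\[
\sum_{t\in I}|y_tD_t|\leq a\sigma^{q-1}\cdot2\delta\tau Kn^H\leq2KK'a\delta\tau\sigma^q .
\]
The cost terms add up to at most $a\delta\tau\sigma^q$, and the second bound follows. The last statement is the first bound for $I=I_{\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}.]
In the epoch starting at $\tau$, take
\[
n:=\lceil\tau^{\beta}\rceil,\qquad\sigma:=1+m_2(n,[0,\tau-n]).
\]
Both are known at time $\tau$. Say that $\theta$ \emph{succeeds} in this epoch if its bet earns at least $a\tau\sigma^q/(2R)$. Fix a list in which every element of $\Theta$ occurs infinitely often. The rule $\phi^{\beta}$ starts with the first entry, places the bet of the current entry in each epoch, and moves to the next entry after each failure.

Let $S$ satisfy Assumption \ref{ass} with $H\neq1/2$, and take $\delta<1-\beta$ and $K':=K+1$. For any fixed $N$, condition \eqref{range} holds for all large $\tau$. By Lemma \ref{key}, some $\theta\in\Theta$ succeeds in all sufficiently late epochs. If the rule failed infinitely often, it would reach this $\theta$ in such an epoch and never fail again, which is absurd. So from some epoch on the rule keeps one entry and always succeeds. Since $\sigma\geq n^H/K$, it earns at least $c\tau^{1+\beta Hq}$ in each late epoch. For $T\geq1$, the last epoch completed by time $T$ has $\tau>T/4$. This proves \eqref{M1}.

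By \eqref{young}, every $\phi\in\mathcal{G}(T)$ satisfies $X_T(\phi)\leq C_0\sum_{t\leq T}|S_t|^q$. Put
\[
\mu_k:=\Big(2^{-k}\sum_{t<2^k}|S_t|^q\Big)^{1/q}.
\]
Fix $\delta\in(0,1/4)$ and a large $k$. Let $\tau=2^k$, $j=\lfloor(1-\delta)k\rfloor$ and $n=2^j$. If $t<\tau$ has remainder $s$ modulo $n$, then
\[
|S_t|\leq|S_s|+\sum_{0\leq i<\tau/n}|S_{s+(i+1)n}-S_{s+in}| .
\]
The inequalities of Minkowski and Jensen give
\[
\mu_k\leq\mu_j+(\tau/n)\,m_q(n,[0,\tau-1])\leq\mu_j+2K2^{k(H+\delta)}.
\]
As $j<k$, iteration yields $\mu_k\leq C2^{k(H+\delta)}$. Since $\delta$ can be arbitrarily small, \eqref{M2} follows.
\end{proof}

From now on $S\in\Omega_1$, and we choose $n$ and $\sigma$ differently. Let $n$ be the smallest power of two such that
\begin{equation}\label{test}
n\geq\tau^{q/(q+1)}\qquad\text{and}\qquad m_2(n,[0,\tau-n])\leq n^{q+1}\tau^{-q}.
\end{equation}
Since $|S_{\tau}|\leq\tau$, the value $\tau$ satisfies both conditions, so $n\leq\tau$. Put $\sigma:=n^{q+1}\tau^{-q}$. Then $1\leq\sigma\leq n$ and $\Pi\leq n^q$. The purpose of this choice is the identity
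\begin{equation}\label{B}
B:=\Pi^{1+1/q}=a^{1+1/q}\,\tau\sigma^q .
\end{equation}
Here $B$ is the order of the margin in Lemma \ref{margin}. For small $a$ it is a small fraction of the profit in Lemma \ref{key}.

The \emph{protected bet} is void if the bet is void or if $\Pi<1$. Otherwise it follows $\psi$ up to and including the first time $\nu\in[\tau,7\tau/4-1]$ with $V_{\nu}(\psi)<-B$, if there is one. It then closes the position by $h:=\lceil\Pi^{1/q}\rceil$ equal trades at times $\nu+1,\ldots,\nu+h$ and stops. As $h\leq n\leq\tau/8$, this is completed within the epoch. Put
\[
\Lambda:=4+\lambda+2^{\alpha}\lambda,\qquad L:=\Lambda B .
\]

\begin{lemma}\label{protect}
On every path in $\Omega_1$ the protected bet loses at most $L$.

Moreover, given $H\neq1/2$, $K$ and $p$, there are $\theta\in\Theta$, $\delta\in(0,1/2)$, $k_0\in\mathbb{N}$ and $c_0>0$ with the following property. If $k\geq k_0$ and $S\in\Omega_1$ is $\delta$-regular at $\tau=2^k$, then $L\geq c_0\tau^g$ and the protected bet earns at least $2^{g+2}L$.
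\end{lemma}

\begin{proof}
We may assume that the protected bet is not void, so that $1\leq\Pi\leq B$. If $\nu$ does not exist, the loss is at most $B$. Otherwise $V_{\nu-1}(\psi)\geq-B$. Since $n\geq\Pi^{1/q}$, we have $|\psi_{\nu}|^{\alpha}\leq(2\Pi/n)^{\alpha}\leq2^{\alpha}\Pi$. Hence \eqref{dV} gives $V_{\nu}(\psi)\geq-(2+2^{\alpha}\lambda)B$. Closing the position loses at most a further
\[
\Pi h+\lambda\Pi^{\alpha}h^{1-\alpha}\leq(2+\lambda)B,
\]
because $\Pi^{1/q}\leq h\leq2\Pi^{1/q}$ and $\alpha-(\alpha-1)/q=1+1/q$. This proves the first statement.

For the second, put $K':=(2K)^{q+1}$ and take $\iota$, $N$, $R$, $a_0$ from Lemma \ref{key}. Choose $a\leq a_0$, and then $\delta$, so that $\theta=(\iota,N,R,a)\in\Theta$ and
\[
a^{-1/q}\geq2^{g+3}R\Lambda,\qquad 0<\delta<\min\Big\{1-b,\ \frac{a^{1/q}}{6KK'}\Big\}.
\]
Below, $\tau$ is large in terms of these constants only. In particular $2KN\tau^b\leq\tau^{1-\delta}\leq\tau/4$.

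First we locate $n$. By \eqref{b}, for every $\ell>0$,
\[
\ell^{q+1}\tau^{-q}=\ell^H(\ell/\tau^b)^{q+1-H}.
\]
Let $\ell$ be a power of two between $\tau^{q/(q+1)}$ and $2K\tau^b$. Then \eqref{reg} applies to $m_2(\ell,[0,\tau-\ell])$. So $\ell$ satisfies \eqref{test} if $\ell\geq K\tau^b$, and does not if $\ell<\tau^b/K$. It follows that
\[
\tau^b/K\leq n\leq2K\tau^b,
\]
and \eqref{range} holds. By \eqref{b} and \eqref{B} we get $L\geq c_0\tau^{1+bHq}=c_0\tau^g$. Also $\Pi\geq a\tau^{1/2}\geq1$, so the protected bet is not void.

Next we show that $\nu$ does not exist. Let $\tau\leq u<7\tau/4$. By Lemma \ref{key}, the sum in \eqref{running} is at least $-3KK'a\delta\tau\sigma^q\geq-B/2$. For $n\leq\ell\leq2n$, apply Lemma \ref{peak} to $d_t=S_{t+\ell}-S_t$ on $[0,2\tau]$, with $s=p$. Together with \eqref{reg}, it gives $|d_t|^{p+1}\leq C\tau\sigma^p$. For $1\leq j\leq n$ we can write
\[
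S_{u+j}-S_u=(S_{u+j+n}-S_u)-(S_{u+j+n}-S_{u+j}),
\]
and therefore
\[
\max_{1\leq j\leq n}|S_{u+j}-S_u|\leq C\sigma(\tau/\sigma)^{1/(p+1)}.
\]
On the other hand, \eqref{B} gives
\[
B/\Pi=B^{1/(q+1)}=a^{1/q}\sigma(\tau/\sigma)^{1/(q+1)}.
\]
Since $p>q$ and $\tau/\sigma\geq\tau/n\geq\tau^{\delta}$, the term subtracted in \eqref{running} is at most $B/2$ for large $\tau$. Thus $V_u(\psi)\geq-B$.

The protected bet therefore coincides with $\psi$. By Lemma \ref{key} and \eqref{B}, it earns at least $a^{-1/q}B/(2R)\geq2^{g+2}L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}.]
We start with the upper bound. Let $n:=\lceil T^b\rceil$, let $\tau$ be the power of two with $T<\tau\leq2T$, and fix $\delta<1-b$. For large $T$, regularity at $\tau$ applies to all the sums in $Q_1$ and $Q_2$. It gives $Q_1\leq CTn^{Hq}$ and $Q_2\leq CTn^{H-1}$. By \eqref{b}, both $Q_1$ and $Q_2^{q+1}$ are at most $CT^g$. Lemmas \ref{margin} and \ref{upper} now prove the last inequality in \eqref{M3}.

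Next we define a rule $\phi^{\theta}$ for each $\theta\in\Theta$. Let $W_k$ be its cash at the start of epoch $k$, with $W_0=w$. In epoch $k$ it makes the trades of the protected bet multiplied by
\[
\rho_k:=\min\{1,W_k/(2L)\},
\]
a number known at the start of the epoch. Since $\rho_k^{\alpha}\leq\rho_k$, it earns at least $\rho_k$ times the profit of the protected bet. By the first part of Lemma \ref{protect},
\begin{equation}\label{half}
W_{k+1}\geq W_k/2>0
\end{equation}
on every path in $\Omega_1$. So $\phi^{\theta}$ is solvent.

Fix an enumeration $\theta_1,\theta_2,\ldots$ of $\Theta$ and put
\[
\phi^*:=\sum_{i\geq1}2^{-i}\phi^{\theta_i}.
\]
The series converges uniformly in each epoch, because all trades there are bounded by $2\Pi\leq2\tau^q$. Thus $\phi^*$ is a rule. As $X_T$ is concave in the strategy,
\begin{equation}\label{mix}
w+X_T(\phi^*)\geq\sum_{i\geq1}2^{-i}\big(w+X_T(\phi^{\theta_i})\big),
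\end{equation}
and every term on the right is positive. Hence $\phi^*$ is solvent, which also gives the middle inequality in \eqref{M3}.

Finally, take $\theta$, $\delta$, $k_0$ and $c_0$ from Lemma \ref{protect}. Let $j\geq k_0$ be such that $S$ is $\delta$-regular at $2^k$ for all $k\geq j$. For the rule $\phi^{\theta}$ put $z_k:=2^{-kg}W_k$. By \eqref{half}, $z_k\geq w2^{-(g+1)j}$ for $k\leq j$. For $k\geq j$, Lemma \ref{protect} gives $W_{k+1}\geq2^{g+2}\min\{L,W_k/2\}$, and so $z_{k+1}\geq\min\{4c_0,2z_k\}$. Consequently
\[
z_k\geq\min\big\{4c_0,\ w2^{-(g+1)j+(k-j)^+}\big\},\qquad k\in\mathbb{N}.
\]
Let $i$ be the index with $\theta_i=\theta$. If $2^k\leq T+1<2^{k+1}$ then $w+X_T(\phi^{\theta})=W_k$, and \eqref{mix} yields
\begin{equation}\label{final}
w+X_T(\phi^*)\geq2^{-i-g}\,T^g\min\big\{4c_0,\ w2^{-(g+1)j+(k-j)^+}\big\}.
\end{equation}
Letting $T\to\infty$ proves the first inequality in \eqref{M3}, with $c=2^{2-i-g}c_0$.
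\end{proof}

\subsection{Estimates for Gaussian prices}

In this subsection Assumption \ref{gauss} holds and $S$ is given by \eqref{lim}. After enlarging $K_0$, we may assume that the two upper bounds in that assumption hold for all $t\geq1$. Put $e_t:=Y_t-S_t$.

\begin{lemma}\label{track}
There is $C$ such that $P(|e_t|>x)\leq C\exp(-x^{2-2H}/C)$ for all $t\in\mathbb{N}$ and $x>0$.
\end{lemma}

\begin{proof}
By \eqref{lim}, $e_{t+1}^+=(e_t+Z_{t+1}-1)^+$, and the same holds with $e$ and $Z$ replaced by $-e$ and $-Z$. Induction gives
\[
|e_t|\leq\max_{0\leq j\leq t}\big(|Y_t-Y_{t-j}|-j\big).
\]
Since $\mathrm{var}(Y_t-Y_{t-j})\leq K_0(x+j)^{2H}$, it follows that
\[
P(|e_t|>x)\leq\sum_{j\geq1}2\exp\Big(-\frac{(x+j)^{2-2H}}{2K_0}\Big).
\]
To conclude, use $(x+j)^{2-2H}\geq(x^{2-2H}+j^{2-2H})/2$.
\end{proof}

\begin{lemma}\label{conc}
For every $p>2$ there is $K$ with the following property. For every $\delta\in(0,1/2)$ there is $\eta>0$ such that, for all large $\tau$, both $Y$ and $S$ are $\delta$-regular at $\tau$ with probability at least $1-\exp(-\tau^{\eta})$.
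\end{lemma}

\begin{proof}
We use Gaussian concentration, see Theorem 5.6 of \cite{blm}: if $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then
\[
P(|F-E[F]|>x)\leq2\exp\big(-x^2/(2\ell^2)\big),\qquad x>0.
\]
In particular $\mathrm{var}(F)\leq4\ell^2$.

Fix $n$ and $I$ as in Assumption \ref{ass}. Let $\Sigma$ be the covariance matrix of the variables $U_t:=n^{-H}(Y_{t+n}-Y_t)$, $t\in I$. For large $\tau$ its diagonal entries lie in $[K_0^{-1},K_0]$. If $|t-u|\geq2n$, the bound on $r$ gives $|\Sigma_{tu}|\leq C(n/|t-u|)^{2-2H}$. Using the Cauchy--Schwarz inequality for the other entries, we get $|\Sigma_{tu}|\leq C(n/|t-u|)^{1-H}$ for all $t\neq u$. The largest eigenvalue of $\Sigma$ is at most its largest absolute row sum, hence at most
\[
C|I|(n/|I|)^{1-H}\leq C_{\delta}|I|\tau^{-\delta(1-H)}.
\]
For a unit vector $x$, the coordinates of $\Sigma^{1/2}x$ are bounded by $K_0^{1/2}$. So, for $s\in\{2,p\}$,
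\[
\frac1{|I|}\sum_{t\in I}|(\Sigma^{1/2}x)_t|^s\leq C_{\delta}\tau^{-\delta(1-H)}.
\]
Represent $U$ as $\Sigma^{1/2}$ applied to a standard Gaussian vector. Then
\[
F_s:=\Big(\frac1{|I|}\sum_{t\in I}|U_t|^s\Big)^{1/s}
\]
is an $\ell$-Lipschitz function of that vector, with $\ell=C_{\delta}\tau^{-\delta(1-H)/p}$.

Now $E[F_p]\leq(E[F_p^p])^{1/p}\leq C$, where $C$ does not depend on $\delta$. Also $(E[F_2])^2\geq K_0^{-1}-4\ell^2$. Hence there is $K_1\geq1$, independent of $\delta$, such that for large $\tau$ the bounds $K_1^{-1}\leq F_2\leq F_p\leq K_1$ fail with probability at most $4\exp(-c/\ell^2)$. There are at most $C\tau^3$ pairs $(n,I)$, so a union bound proves the claim for $Y$.

By Lemma \ref{track}, $\max_{t\leq3\tau}|e_t|\leq\tau^{H/4}$ outside an event of probability at most $\exp(-\tau^{\eta'})$, for some $\eta'>0$ and large $\tau$. Replacing $Y$ by $S$ then changes $m_s(n,I)$ by at most $2\tau^{H/4}\leq2\tau^{-H/4}n^H$. The lemma follows with $K=2K_1$ and a sufficiently small $\eta$.
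\end{proof}

\begin{proof}[Proof of Theorem \ref{theo3}.]
Fix $p>\max\{2,q\}$. The first statement follows from Lemma \ref{conc} and the Borel--Cantelli lemma, applied along a sequence $\delta\to0$.

Let $\phi$ be admissible in the definition of $v_{\gamma}(T)$. We claim that \eqref{mar} holds almost surely. A stationary sequence with $r(0)>0$ and $r(t)\to0$ has nonsingular covariance matrices, see Proposition 5.1.1 of \cite{bd}. So, given $\mathcal{F}_{t-1}$, the variable $Z_t$ is a nondegenerate Gaussian, and each of the moves $S_t-S_{t-1}=\pm1$ has positive conditional probability. Suppose that \eqref{mar} holds almost surely at time $t$. As in Lemma \ref{margin}, it then holds at time $t-1$ almost surely on the event $\{\Phi_t(S_t-S_{t-1})=-|\Phi_t|\}$. This event has positive conditional probability given $\mathcal{F}_{t-1}$, while the event that \eqref{mar} fails at $t-1$ belongs to $\mathcal{F}_{t-1}$. The latter is therefore null, and the claim follows by backward induction.

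Lemma \ref{track} bounds every moment of $e_t$ uniformly in $t$. Hence $E|S_{t+j}-S_t|^{q+1}\leq Cj^{H(q+1)}$ for all $t$ and all $j\geq1$. For $n=\lceil T^b\rceil$, the inequalities of Jensen and Minkowski give
\[
E[Q_1]\leq CTn^{Hq},\qquad E[Q_2^{q+1}]\leq C(Tn^{H-1})^{q+1}.
\]
By Lemma \ref{upper} and \eqref{b}, $E[w+X_T(\phi)]\leq CT^g$. As $\mathrm{CE}_{\gamma}$ is nonincreasing in $\gamma$, we obtain $v_{\gamma}(T)\leq CT^g$.

The rule $\phi^*$ is admissible, since $S$ is adapted and takes values in $\Omega_1$. By monotonicity it suffices to prove the lower bound for $\gamma>1$. Take $K$ from Lemma \ref{conc}, and $\delta$, $k_0$ from Lemma \ref{protect}. Let $J$ be the smallest $j\geq k_0$ such that $S$ is $\delta$-regular at $2^k$ for all $k\geq j$. For large $j$,
\[
P(J>j)\leq\sum_{k\geq j}\exp(-2^{k\eta}),
\]
so $J$ has exponential moments of all orders. By \eqref{final}, $w+X_T(\phi^*)\geq c2^{-(g+1)J}T^g$ with a deterministic $c>0$. Thus $E[(w+X_T(\phi^*))^{1-\gamma}]\leq CT^{g(1-\gamma)}$, which completes the proof of the second statement.

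Finally, let the $Z_t$ be independent and let $\phi\in\mathcal{A}_w(T)$. By \eqref{dV} and \eqref{mar},
\[
M|\Phi_{t+1}|^{1+1/q}\leq w+\sum_{u\leq t}|\Phi_u|,
\]
so $\phi$ is bounded, by induction. Since $Y$ is a martingale, $E[\sum_{t\leq T}\phi_tY_t]=E[Y_T\Phi_{T+1}]=0$. Writing $S=Y-e$ and using \eqref{young}, we get
\[
E[X_T(\phi)]\leq C_0\sum_{t=0}^TE|e_t|^q\leq CT .
\]
For a solvent rule, Fatou's lemma applied to $(w+X_T(\phi))/T\geq0$ shows that the lower limit of this ratio is almost surely finite. Since $g>1$, and $S$ almost surely satisfies Assumption \ref{ass} with $H=1/2$, the third statement follows.
\end{proof}

\end{document}
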